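# On Common Limits of Subgradients and Supergradients of Continuous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for every continuous function on a nonempty open subset of the plane, some vector is both a limit of Fréchet subgradients and a limit of Fréchet supergradients. We construct a continuous function on a cube of $\mathbb R^3$ for which no such vector exists. Consequently, the fuzzy sum rule for the pair $(f,-f)$, written with limiting subdifferentials at nearby points, holds without residual for all continuous $f$ on $\mathbb R^d$ exactly when $d\le2$. In exactly the same dimensions, a continuous viscosity solution of $H(Du)=g(x)$, with $H$ and $g$ continuous, always determines $g$. This settles the two dimensions left open by Tran and Yu.

**Key words.** Fuzzy calculus, Fréchet subdifferential, limiting subdifferential, multiplier rule, viscosity solution.

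**AMS subject classifications.** 49J52, 49L25, 35F21, 26B05

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a nonempty open set and let $f:\Omega\to\mathbb R$ be continuous. We write $\partial^Ff$ for the Fréchet subdifferential and study the closed sets

$$A:=\operatorname{cl}\bigcup_{x\in\Omega}\big(-\partial^F(-f)(x)\big),\qquad B:=\operatorname{cl}\bigcup_{x\in\Omega}\partial^Ff(x).$$

They consist of the limits of supergradients and the limits of subgradients of $f$, respectively.

Ngai and Théra [8] derived from Fabian's fuzzy sum rule [4] a chain rule and a multiplier rule for semicontinuous and continuous data. These rules are approximate in two ways: the subgradients are taken at nearby points, and their sum vanishes only up to a residual. For Lipschitz data in finite dimensions, compactness removes both errors. For continuous data the first error must stay, since limiting subdifferentials may be empty. We ask whether the residual can be removed in the case $f+(-f)=0$, which involves the two subdifferentials attached in [8] to a continuous equality constraint. The fuzzy sum rule says that $A$ and $B$ are at distance zero. The question is whether they meet.

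**Theorem 1.1.** *(i) If $d\le2$, then $A\cap B\ne\emptyset$ for every nonempty open set $\Omega\subset\mathbb R^d$ and every continuous $f:\Omega\to\mathbb R$.*

*(ii) If $d\ge3$, there is a continuous function on a closed cube of $\mathbb R^d$ for which $A\cap B=\emptyset$, where $\Omega$ is the interior of the cube.*

The same question has a long history in the theory of Hamilton–Jacobi equations. It is equivalent to asking whether a continuous viscosity solution of $H(Du)=g$ determines $g$; see [1, Remark 2.5] and [2, Remark 3.6]. Positive answers were known for $d=1$, for convex or uniformly continuous $H$ ([3], [6]), and under a weak coercivity condition ([7]). Tran and Yu [10] recently found a counterexample in $\mathbb R^4$ and asked what happens in dimensions two and three ([10, Remark 2]). Theorem 1.1 answers both questions.

Section 2 contains the proof of (i). If $A$ and $B$ are disjoint, a winding number argument shows that steep increments of $f$ extend to straight walls of fixed length. Walls cannot cross, and squeezing them together reduces the problem to one variable.

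Section 3 contains the proof of (ii). We borrow from [10] the iteration of cusped corrugations and the idea of adding variables on which the function depends affinely. In [10], two added variables record the position of a point. Here a single variable records only whether the point lies on a ridge or in a valley.

The consequences for necessary optimality conditions and for Hamilton–Jacobi equations are given in Sections 4 and 5.

## 2. Subgradients and supergradients in the plane

Recall that $p\in\partial^Ff(x)$ means that $f(x+h)\ge f(x)+\langle p,h\rangle+o(|h|)$. Equivalently, $p=\nabla\varphi(x)$ for a $C^1$ function $\varphi$ such that $f-\varphi$ has a local minimum at $x$, and this minimum can be taken strict. Supergradients are described in the same way by local maxima. A function of one variable is *nowhere monotone* if it is monotone on no subinterval.

We begin with the case $d=1$.

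**Lemma 2.1.** *Let $w$ be continuous on an open interval. If $w$ is nowhere monotone, then its maximum over some compact subinterval is larger than both end values, and its minimum over another is smaller than both end values. In all cases, some number is a supergradient of $w$ at some point and a subgradient at some point.*

*Proof.* Suppose that $w$ is nowhere monotone. Choose $t_1<t_2<t_3<t_4$ with $w(t_1)<w(t_2)$ and $w(t_3)>w(t_4)$, and use $[t_1,t_4]$. Minima are treated similarly, and the number $0$ has the required property. If $w$ is monotone on a subinterval, it has a point of differentiability. □

For the rest of this section, $d=2$ and we assume, for a contradiction, that

$$A\cap B=\emptyset. \tag{2.1}$$

Points are written $z=(s,t)$, and the direction $e_1=(1,0)$ is called horizontal. Fix $\rho>0$ and an open disc $\Omega_0$ of diameter less than $\rho$ whose closed $3\rho$-neighbourhood lies in $\Omega$. Let $m>0$ be a bound for $|f|$ on this neighbourhood.

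Given $z_0\in\Omega_0$ and an orthonormal pair $(\tau,\nu)$, put

$$a(z):=\langle\tau,z-z_0\rangle,\qquad b(z):=\langle\nu,z-z_0\rangle,$$
$$R_\epsilon:=\{\epsilon<a<\rho-\epsilon,\ |b|<\rho-\epsilon\},\qquad \Pi^\pm:=\{\pm b\ge0\}.$$

We call $(z_0,\tau,\nu)$ a *wall issuing from $z_0$* if, for every $\epsilon\in(0,\rho/2)$, there are closed sets $W^+$ and $W^-$ with the following properties.

**(W1)** Within $R_\epsilon$, the set $W^\pm$ contains all points with $\pm b\ge\epsilon$ and no point with $\pm b\le-\epsilon$.

**(W2)** For every $z\in R_\epsilon\cap\operatorname{bd}W^\pm$ and every unit vector $u$ with $\langle\nu,u\rangle\ge\epsilon$, there is $h\in(0,\epsilon)$ such that

$$z\pm hu\in W^\pm\quad\text{and}\quad\pm\big(f(z\pm hu)-f(z)\big)>h/\epsilon.$$

The *trace* of the wall is the open segment $z_0+(0,\rho)\tau$.

**Lemma 2.2.** *Assume (2.1). Let $x_j\to z_0\in\Omega_0$ and $y_j=x_j+h_je_1$, where $h_j>0$, $h_j\to0$ and*

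$$\big(f(y_j)-f(x_j)\big)/h_j\to+\infty.$$

*Then a wall with $\langle\nu,e_1\rangle\ge0$ issues from $z_0$. If the quotients tend to $-\infty$, then a wall with $\langle\nu,e_1\rangle\le0$ issues from $z_0$.*

*Proof.* The second assertion follows from the first by the reflection $s\mapsto-s$. For the first, choose $c_j\to+\infty$ and $\lambda_j$ such that

$$f(x_j)<\lambda_j<f(y_j)-c_jh_j.$$

Fix a large $j$ and write $x,y,c,\lambda$ for $x_j,y_j,c_j,\lambda_j$. Let $D$ be the closed disc with centre $x$ and radius $2\rho$, and let $z^\pm:=x\pm2\rho e_1$. For $\beta\in\mathbb R$, set

$$p_\beta:=(c,\beta),\qquad v_\beta(z):=f(z)-\langle p_\beta,z-x\rangle-\lambda,$$
$$G_\beta^\pm:=\{z\in D:\pm\langle p_\beta,z-x\rangle>2m\}.$$

Then $v_\beta(x)<0<v_\beta(y)$. Since $|\lambda|\le m$, the function $v_\beta$ is positive on the convex set $G_\beta^-$ and negative on the convex set $G_\beta^+$. As $c$ is large, $z^\pm\in G_\beta^\pm$ for all $\beta$.

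Let $Y_\beta$ be the component of $D\cap\{v_\beta>0\}$ containing $y$, and let $X_\beta$ be the component of $D\cap\{v_\beta<0\}$ containing $x$. Both are relatively open and path connected.

*Step 1. There is $\beta$ such that either $Y_\beta$ meets $\operatorname{bd}D$ and does not contain $z^-$, or $X_\beta$ meets $\operatorname{bd}D$ and does not contain $z^+$.*

Suppose the contrary. Call $(P,N)$ a *$\beta$-pair* if $P$ is a path from $y$ to $z^-$ in $Y_\beta$ and $N$ is a path from $x$ to $z^+$ in $X_\beta$.

Denote by $\Delta$ the change of argument along a path avoiding the origin. The map $(\sigma,\sigma')\mapsto P(\sigma)-N(\sigma')$ has no zero on $[0,1]^2$, so

$$\Delta(P-x)+\Delta(z^--N)=\Delta(y-N)+\Delta(P-z^+).$$

The paths $z^--N$ and $P-z^+$ lie in the open left half-plane and have their ends on the horizontal axis. They therefore contribute zero, and

$$k(P,N):=\Delta(P-x)=\Delta(y-N). \tag{2.2}$$

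Take a path $P$ from $y$ to $z^-$ that lies, except for its ends, in the open lower half of $D$. Take a similar path $N$ from $x$ to $z^+$ in the upper half. For all large $M$ they form an $M$-pair, with $k=-\pi$. Exchanging the halves gives a $(-M)$-pair with $k=\pi$. Fix such an $M$.

By (2.1), the closed sets $A_c:=\{\beta:p_\beta\in A\}$ and $B_c:=\{\beta:p_\beta\in B\}$ are disjoint. By compactness, there is a partition $-M=\beta_0<\dots<\beta_n=M$ such that each interval $[\beta_i,\beta_{i+1}]$ misses one of these sets, and $\beta_1,\dots,\beta_{n-1}$ belong to neither.

For $0<i<n$, the function $v_{\beta_i}$ has no local extremum inside $D$. Hence $Y_{\beta_i}$ and $X_{\beta_i}$ meet $\operatorname{bd}D$, and by our supposition a $\beta_i$-pair exists. We thus have pairs $(P_i,N_i)$ for $i=0,\dots,n$. We show that consecutive pairs have the same value of $k$, which is the desired contradiction.

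Suppose that $[\beta_i,\beta_{i+1}]$ misses $B_c$ and that $\Delta(P_i-x)\ne\Delta(P_{i+1}-x)$. The loop formed by $P_i$ and $P_{i+1}$ winds around $x$, so $x$ lies in a bounded component $O\subset D$ of its complement. The function $\max\{v_{\beta_i},v_{\beta_{i+1}}\}$ is positive on $\operatorname{bd}O$ and negative at $x$. It has the form $f(s,t)-cs-\varphi(t)$, where $\varphi$ is piecewise affine with slopes $\beta_i$ and $\beta_{i+1}$. After a slight mollification of $\varphi$, its minimum over $\operatorname{cl}O$ is still attained in $O$. This gives a point of $B_c$ in $[\beta_i,\beta_{i+1}]$, which is impossible.

If the interval misses $A_c$, we argue in the same way with $N_i$, $N_{i+1}$, the point $y$, and the maximum of $\min\{v_{\beta_i},v_{\beta_{i+1}}\}$. In view of (2.2), Step 1 is proved.

*Step 2. Construction of the wall.*

Take $\beta$ from Step 1 and drop it from the notation. Put $\nu_j:=p/|p|$, so that $\langle\nu_j,e_1\rangle>0$. Suppose that the first alternative holds. Then $Y$ misses $G^-$ and $G^+$, so it lies in the strip

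$$|\langle\nu_j,z-x\rangle|\le2m/c.$$

Since $Y$ joins $y$ to $\operatorname{bd}D$, there is a unit vector $\tau_j\perp\nu_j$ such that $Y$ contains a path $\gamma$ in the rectangle

$$Q:=\{z:\ h_j\le\langle\tau_j,z-x\rangle\le\rho,\ |\langle\nu_j,z-x\rangle|\le\rho\}\subset D$$

joining the two sides orthogonal to $\tau_j$.

Let $\Lambda$ be the component of $Q\cap\{v>0\}$ containing $Q\cap G^-$. It is disjoint from $Y$, so its closure misses $\gamma$. Let $O$ be the component of $Q\setminus\gamma$ containing $\operatorname{cl}\Lambda$. Every path in $Q$ joining the other two sides meets $\gamma$, and hence $O\cap G^+=\emptyset$. Define

$$W^+:=Q\setminus\Lambda,\qquad W^-:=\operatorname{cl}O.$$

The set $W^\pm$ contains $Q\cap G^\pm$ and misses $G^\mp$. In the interior of $Q$ we have

$$\operatorname{bd}W^+\subset\operatorname{cl}\Lambda\cap\{v=0\},\qquad \operatorname{bd}W^-\subset\gamma.$$

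A segment in $Q$ from such a point of $\operatorname{bd}W^+$ to $G^+$ leaves $O$. It therefore meets $\gamma\subset W^+$, where $v>0$. A segment in $Q$ from such a point of $\operatorname{bd}W^-$ to $G^-$ meets $\operatorname{cl}\Lambda\cap\{v=0\}\subset W^-$. Writing these segments as starting at $z$ in the direction $\pm u$, we find in each case $h>0$ with

$$z\pm hu\in W^\pm,\qquad\pm\big(f(z\pm hu)-f(z)\big)>h\langle p,u\rangle. \tag{2.3}$$

Under the second alternative of Step 1, exchange $v$ with $-v$, $G^+$ with $G^-$, and $W^+$ with $W^-$. The conclusions are the same.

Pass to a subsequence with $(\tau_j,\nu_j)\to(\tau,\nu)$, and fix $\epsilon$. For large $j$, the rectangle $Q$ contains the $\epsilon/2$-neighbourhood of $R_\epsilon$, and (W1) holds. If $\langle\nu,u\rangle\ge\epsilon$, then $\langle\nu_j,u\rangle\ge\epsilon/2$. The segments above can then be taken of length $9m/(c_j\epsilon)$, which tends to zero. Moreover $\langle p,u\rangle\ge c_j\epsilon/2$, which tends to infinity. Thus (2.3) gives (W2). □

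A closed set $E$ is called *upper* in an open set $V\subset\Omega$ if $\nabla\varphi(z)\in A$ whenever $\varphi$ is $C^1$ and $f-\varphi$ has a local maximum relative to $E$ at $z\in E\cap V$. *Lower* sets are defined with minima and $B$. These are local properties, analogous to the state constraint condition of Soner [9]. The whole plane is both upper and lower.

**Lemma 2.3.** *Let $(z_0,\tau,\nu)$ be a wall and let $u$ be a unit vector with $\langle\nu,u\rangle>0$. Let $E$ be a closed set with $E+\mathbb Ru=E$. If $E$ is upper in an open set $V\subset R_0$, then so is $E\cap\Pi^+$. If $E$ is lower in $V$, then so is $E\cap\Pi^-$. In particular, $\Pi^+$ is upper and $\Pi^-$ is lower in $R_0$.*

*Proof.* We treat the upper case. Let $z\in V$ be a local maximizer of $f-\varphi$ on $E\cap\Pi^+$. Adding $|\cdot-z|^2$ to $\varphi$, we may suppose that $z$ is the only maximizer on $E\cap\Pi^+\cap D$, for some closed disc $D\subset V$ centred at $z$.

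For small $\epsilon$, let $z_\epsilon$ maximize $f-\varphi$ on $E\cap W^+\cap D$. By (W1), this set contains $z+\epsilon u/\langle\nu,u\rangle$ and lies in $\{b>-\epsilon\}$. Therefore $z_\epsilon\to z$.

If $z_\epsilon\in\operatorname{bd}W^+$ and $\epsilon$ is small, then (W2) gives a point $z_\epsilon+hu$ of the same set with a larger value of $f-\varphi$. So $z_\epsilon$ is interior to $W^+$ and to $D$, and it is a local maximizer relative to $E$. Hence $\nabla\varphi(z_\epsilon)\in A$, and we conclude because $A$ is closed. □

**Lemma 2.4.** *Assume (2.1).*

*(i) If the traces of two walls meet, then they are collinear.*

*(ii) Every subsegment of a trace contains a segment on which $f$ is monotone.*

*Proof.* (i) Suppose that the traces meet at $z_1$ and that their normals $\nu,\nu'$ are independent. Apply Lemma 2.3 to the first wall, with $E$ a half-plane of the second wall and $u$ parallel to the second trace. We find that the sector

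$$C:=\{z:\langle\nu,z-z_1\rangle\ge0,\ \langle\nu',z-z_1\rangle\ge0\}$$

is upper near $z_1$, and that the opposite sector is lower near $z_1$.

On $C$, the function $\ell(z):=\langle\nu+\nu',z-z_1\rangle$ is at least a positive multiple of $|z-z_1|$. Fix a small closed disc centred at $z_1$. For all large $\beta$, the maximum of $f-\beta\ell$ over the part of $C$ in this disc is not attained on the circle. So $\beta(\nu+\nu')\in A$. Minimizing over the opposite sector gives $\beta(\nu+\nu')\in B$, contrary to (2.1).

(ii) Otherwise Lemma 2.1 gives a compact subsegment $S$ on which the maximum of $f$ exceeds both end values. As $\beta\to+\infty$, the maximizers of $f-\beta b$ over the rectangle $S+[0,\rho/2]\nu$ approach the maximizers of $f$ on $S$. For large $\beta$ they are therefore local maximizers relative to $\Pi^+$, and $\beta\nu\in A$. Using minima and $\Pi^-$, we get $\beta\nu\in B$ for all large $\beta$. This contradicts (2.1). □

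**Proposition 2.5.** *Assume (2.1). Every open disc in $\Omega$ contains an open disc on which the horizontal difference quotients of $f$ are bounded above or bounded below.*

*Proof.* Suppose that some disc has no such subdisc, and choose $\Omega_0$ inside it. By Lemma 2.2, from every point of $\Omega_0$ there issue a wall with $\langle\nu,e_1\rangle\ge0$ and a wall with $\langle\nu,e_1\rangle\le0$.

By a *gap* we mean a set

$$\{(s,t):t\in J,\ g(t)<s<\tilde g(t)\}\subset\Omega_0,$$

where $J$ is an open interval and $g<\tilde g$ are affine functions on $J$ whose graphs lie on traces.

We first show that a gap exists. Fix an open square $I\times J\subset\Omega_0$. For each subinterval $I'\subset I$ with rational ends, the set of $t$ for which $f(\cdot,t)$ is not nondecreasing on $I'$ is open and dense in $J$. The same holds with "nonincreasing". By Baire's theorem, $f(\cdot,t_0)$ is nowhere monotone on $I$ for some $t_0$.

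By Lemma 2.4(ii), no wall issuing from $I\times\{t_0\}$ has a horizontal trace. Of three walls issuing from distinct points of this segment, two go to the same side of it. Over a short interval of heights, these two bound a gap.

Next, consider a wall issuing from a point of a gap. By Lemma 2.4(i), its trace stays in the gap as long as its height stays in $J$. The trace is longer than the diameter of $\Omega_0$, so it is not horizontal and it runs up or down to an end of $J$. In particular, $\langle\nu,e_1\rangle\ne0$. We call the wall *positive* or *negative* according to the sign of this number.

For each sign, the gap is covered by two sets: the origins of upward walls of that sign and the origins of downward walls of that sign. Hence it contains a disc in which, for each sign, one of these two sets is dense. The three-point argument above gives a gap inside this disc. From now on, $J,g,\tilde g$ refer to this smaller gap. Let $J_*$ be the open middle third of $J$.

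We construct affine functions

$$g=g_0<g_1<g_2<\dots<\tilde g\quad\text{on }J_*$$

such that the graph of $g_j$ lies on the trace of a positive wall for odd $j$, and of a negative wall for even $j\ge2$. Suppose that $g_j$ and $\tilde g$ bound a gap over an open interval $J_j\supset\operatorname{cl}J_*$. If the origins of upward walls of the required sign are dense, choose one in this gap at a height below $\operatorname{cl}J_*$. Otherwise, choose the origin of a downward wall at a height above $\operatorname{cl}J_*$. The trace defines $g_{j+1}$, with $g_j<g_{j+1}<\tilde g$ on an open interval $J_{j+1}\supset\operatorname{cl}J_*$.

By Lemma 2.3, the set $T_j:=\{g_j(t)\le s\le g_{j+1}(t)\}$ is upper in $\Omega\cap\{t\in J_*\}$ for odd $j$, and lower there for even $j\ge2$. The functions $g_j$ converge uniformly on $J_*$ to an affine function $g_*$. Put $w(t):=f(g_*(t),t)$. By Lemma 2.1, some number $\beta$ is a supergradient of $w$ at a point $t_1\in J_*$ and a subgradient at a point $t_2\in J_*$.

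Choose $\varphi\in C^1(\mathbb R)$ such that $\varphi'(t_1)=\beta$ and $w-\varphi$ has a strict local maximum at $t_1$. For a small fixed $\eta>0$, the maximizers of $f(s,t)-\varphi(t)$ on $T_j\cap\{|t-t_1|\le\eta\}$ have heights tending to $t_1$. Taking $j$ odd and passing to the limit, we obtain $(0,\beta)\in A$. The same argument at $t_2$, with minima and even $j$, gives $(0,\beta)\in B$. This contradicts (2.1). □

*Proof of Theorem 1.1(i).* The case $d=1$ is Lemma 2.1. Let $d=2$ and assume (2.1). Apply Proposition 2.5, and then apply it again inside the resulting disc with the coordinates exchanged. After reflecting coordinates if necessary, we obtain a square on which $\tilde f:=f+\ell$ is nondecreasing in each variable, for some linear function $\ell$.

Put $\mathbf 1:=(1,1)$. By the theorems of Lebesgue and Fubini, $\tilde f$ has a finite derivative in the direction $\mathbf 1$ at almost every point $z$ of the square. At such a point,

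$$|\tilde f(z+h)-\tilde f(z)|\le\tilde f(z+|h|\mathbf 1)-\tilde f(z-|h|\mathbf 1)=O(|h|).$$

Stepanov's theorem ([5, 3.1.9]) states that a function is differentiable at almost every point where such an estimate holds. Hence $f$ is differentiable somewhere, and its gradient there belongs to $A\cap B$. This contradicts (2.1). □

## 3. A counterexample in dimension three

The example has the form

$$U(x,y)=F(x)+y\,\psi(x),\qquad x\in[-1,1]^2,\quad y\in[0,2].$$

If $(p,q)$ is a subgradient of $U$ at an interior point $(x,y)$, then $p$ is a subgradient of $F+y\psi$ at $x$, and $q=\psi(x)$. The same holds for supergradients. We shall arrange that $\psi$ takes different values in the two cases, and only finitely many values when $p$ is bounded.

We first fix some functions of one variable. Let $K$ be the middle-thirds Cantor set and let $Z:=K+\mathbb Z$. Let $\kappa$ be the Cantor function, extended by $\kappa(t+1)=\kappa(t)+1$. Put

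$$\omega(t):=\operatorname{dist}(t,Z)^{-1/4}\in[1,+\infty],\qquad I:=\int_0^1\omega.$$

The integral is finite because $2<3^{3/4}$. Define

$$\chi(t):=\frac{1}{1+I}\Big(\kappa(t)+\int_0^t\omega\Big)-t,\qquad b(t):=\operatorname{dist}(\kappa(t),\mathbb Z).$$

Finally, let $\theta$ and $\lambda$ be the even $2$-periodic functions given on $[0,1]$ by

$$\theta(t):=\frac1I\int_0^t\omega-\frac12,\qquad\lambda(t):=\kappa(t)-\frac12.$$

All four functions are continuous, and they have the following properties.

- We have $|\chi|\le1$ and $|b|,|\theta|,|\lambda|\le\frac12$.
- Off $Z$, the functions $b$ and $\lambda$ are locally constant with rational values.
- The function $b$ vanishes exactly on $\mathbb Z$, and $|b(t)-b(t')|\le|\kappa(t)-\kappa(t')|$.
- The function $\lambda$ vanishes near $\frac12+2\mathbb Z$, and $\theta'>0$ there.

A *cell* for a pair $(F,\psi)$ is a bounded connected open set $P\subset\mathbb R^2$, together with a unit vector $e$, such that $\psi$ is constant on $P$, $F$ is $C^1$ on $P$, and, for some $C\ge1$,

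$$\partial_eF\ge4\ \text{ and }\ |\nabla F|\le C\,\partial_eF\ \text{ on }P,\qquad\partial_eF(x)\to+\infty\ \text{ as }x\to\operatorname{bd}P. \tag{3.1}$$

The *level* of the cell is $L(P):=\inf_P\partial_eF$. Condition (3.1), and the way it is restored below by tilting $e$, are taken from [10, Lemma 3.1].

**Lemma 3.1.** *Let $P$ be a cell for $(F,\psi)$, and let $\xi,\eta>0$. There exist continuous functions $\tilde F,\tilde\psi$ on $P$ and a relatively closed set $\Sigma\subset P$ with the following properties.*

*(i) $|\tilde F-F|+|\tilde\psi-\psi|\le\eta\operatorname{dist}(\cdot,\operatorname{bd}P)^2$.*

*(ii) Each component $P'$ of $P\setminus\Sigma$ is a cell for $(\tilde F,\tilde\psi)$ with $L(P')\ge L(P)+1$, and $\tilde\psi-\psi\in\xi\mathbb Q$ on $P'$. For each $R$, only finitely many components have level at most $R$.*

*(iii) Let $x\in\Sigma$ and $y\in(0,2)$, and let $p$ be a supergradient (respectively, a subgradient) of $\tilde F+y\tilde\psi$ at $x$. Then $|p|\ge L(P)/2$, and $\tilde\psi(x)-\psi(x)$ is a positive (respectively, negative) rational multiple of $\xi$. For each $R$, only finitely many such multiples occur with $|p|\le R$.*

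*Proof.* Put $T:=8(L(P)+1)$. By (3.1), the set $P_0:=\{x\in P:\partial_eF(x)\le T\}$ is compact. Let $v$ be a unit vector orthogonal to $e$, and use the coordinates

$$s:=\langle e,x\rangle/\delta,\qquad r:=\langle v,x\rangle/\delta.$$

Here $\delta>0$ is so small that every closed square of the integer $(s,r)$-grid that meets $P_0$ lies in $P$. Call these finitely many squares *selected*.

For $k\in\mathbb Z$, let $J_k$ be the interior of the union of the $r$-intervals of the selected squares in the row $k\le s\le k+1$. Every point of $P_0$ in this row has $r\in J_k$. Choose $\zeta_k\in C^1(\mathbb R)$, positive exactly on $J_k$, with $0\le\zeta_k\le1$ and $|\zeta_k'|\le1$. Using a partition of unity, choose $a\in C^1(P)$ with

$$0<a\le\min\Big\{\delta,\ \frac\eta2\operatorname{dist}(\cdot,\operatorname{bd}P)^2\Big\},\qquad|\nabla a|\le1.$$

Let $\epsilon$ be a positive rational multiple of $\xi$ such that

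$$2\epsilon\le a/(1+I)\quad\text{on the selected squares}. \tag{3.2}$$

For a positive integer $N$, to be fixed below, put $r_N:=2Nr+\frac12$. Set $F_1:=F+a\,\chi(s)$. When $k\le s\le k+1$ and $r\in J_k$, define

$$\tilde F:=F_1+\epsilon\,b(s)\,\zeta_k(r)\,\theta(r_N),\qquad\tilde\psi:=\psi+\epsilon\,b(s)\,\lambda(r_N). \tag{3.3}$$

Elsewhere, define $\tilde F:=F_1$ and $\tilde\psi:=\psi$. These functions are continuous, because $b$ vanishes between rows, while $\zeta_k(r)$ and $\lambda(r_N)$ vanish at the ends of $J_k$. Property (i) follows from (3.2) and the bound on $a$.

Let $\Sigma$ consist of the points of $P$ with $s\in Z$, together with the points covered by (3.3) for which $r_N\in Z$. This set is relatively closed, since $r_N\notin Z$ near the ends of $J_k$. Off $\Sigma$, the function $\tilde F$ is $C^1$, and $\tilde\psi-\psi$ is locally constant with values in $\xi\mathbb Q$.

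*Proof of (ii).* Define a continuous function $\alpha:P\to(0,+\infty]$ by

$$\alpha:=\partial_eF+\chi(s)\,\partial_ea+\frac a\delta\Big(\frac{\omega(s)}{1+I}-1\Big).$$

Then $\alpha\ge\partial_eF-2\ge\frac12\partial_eF\ge2$, and $\alpha=+\infty$ exactly when $s\in Z$. Off $\Sigma$, put

$$G:=\frac{2N\epsilon}{I\delta}\,b(s)\,\zeta_k(r)\,\omega(r_N)$$

at the points covered by (3.3), and $G:=0$ elsewhere. Since $\epsilon\le\delta$, differentiation gives

$$\partial_e\tilde F=\alpha,\qquad|\partial_v\tilde F-\sigma G|\le C\,\partial_eF+2\le3C\alpha, \tag{3.4}$$

where $\sigma=\pm1$ is the sign of $\theta'(r_N)$ when $G>0$, and is arbitrary when $G=0$.

The set where $G>0$ and $\theta'(r_N)<0$ is a union of open rectangles, each the product of an interval contiguous to $Z$ in $s$ and one in $r_N$. The boundaries of these rectangles lie in $\Sigma$, so each of them is a component of $P\setminus\Sigma$. On all other components we may take $\sigma=1$. Thus $\sigma$ is constant on each component $P'$.

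Put $\gamma:=1/(6C)$ and attach to $P'$ the unit vector $e':=(e+\sigma\gamma v)/\sqrt{1+\gamma^2}$. With $M:=\alpha+\gamma G$, relations (3.4) yield a constant $C'$ such that

$$\partial_{e'}\tilde F\ge M/4,\qquad|\nabla\tilde F|\le C'M\quad\text{on }P'. \tag{3.5}$$

The function $M$ tends to $+\infty$ at every point of $\Sigma\cup\operatorname{bd}P$. At $\operatorname{bd}P$ and at points with $s\in Z$, this is true of $\alpha$. At the remaining points of $\Sigma$ we have $b(s)\zeta_k(r)>0$, so it is true of $G$. Hence every set $\{M\le R\}$ is compact in $P\setminus\Sigma$ and meets only finitely many components.

We now fix $N$. The set $\{\alpha\le T/2\}$ is a compact subset of $P_0\setminus\{s\in Z\}$, and it does not depend on $N$. On it, $b(s)\zeta_k(r)$ is bounded away from zero. Since $\omega\ge1$, for large $N$ we have $M\ge T/2$ throughout $P\setminus\Sigma$. Together with (3.5), this proves (ii).

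*Proof of (iii).* Write $w:=\tilde F+y\tilde\psi$, and let $x\in\Sigma$ have coordinates $(s,r)$. Note that $w$ has neither a subgradient nor a supergradient at $x$ if it has an infinite two-sided derivative there along some line.

*Case 1: $s\in Z$.* Move from $x$ to $x+\delta he$. The increment of $F_1$ is

$$\frac{a(x)}{1+I}\Big(\kappa(s+h)-\kappa(s)+\int_s^{s+h}\omega\Big)+O(|h|).$$

For small $h$, the increment of $w-F_1$ is zero unless $x$ lies in a selected square. In that case its modulus is at most $2\epsilon|\kappa(s+h)-\kappa(s)|$. This bound also holds between two rows, where $b(s)=0$. By (3.2), and because $\omega\to+\infty$ at $s$, the derivative of $w$ at $x$ in the direction $e$ is $+\infty$. So no $p$ exists.

*Case 2: $s\notin Z$ and $r_N\in Z\setminus\mathbb Z$.* The function $F_1$ is $C^1$ near $x$, and $b(s)\zeta_k(r)>0$. Near $r_N$, the functions $\theta$ and $\lambda$ are monotone in the same sense, and $\theta$ has an infinite derivative at $r_N$. Since $y>0$, the derivative of $w$ in the direction $v$ is infinite. Again no $p$ exists.

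*Case 3: $s\notin Z$ and $r_N\in\mathbb Z$.* If $r_N$ is odd, then

$$\big(w(x+hv)-w(x)\big)/|h|\to-\infty\quad\text{as }h\to0.$$

So $p$ can only be a supergradient, and $\tilde\psi(x)-\psi(x)=\epsilon b(s)/2>0$. If $r_N$ is even, then $p$ can only be a subgradient, and $\tilde\psi(x)-\psi(x)=-\epsilon b(s)/2<0$.

For either parity, $w$ has derivative $\alpha(x)$ in the direction $e$. Therefore

$$|p|\ge\langle p,e\rangle=\alpha(x)\ge L(P)/2.$$

If $|p|\le R$, then $x$ lies in the compact set $\{\alpha\le R\}$. On this set $b(s)$ is locally constant, so it takes finitely many values. □

*Proof of Theorem 1.1(ii).* Let $\Gamma:=[-1,1]^2$, and set

$$F_0(x):=4(\arcsin x_1+\arcsin x_2),\qquad\psi_0:=0.$$

The interior of $\Gamma$ is a cell for $(F_0,\psi_0)$, with $e=(1,1)/\sqrt2$. It is the only cell of generation $0$.

For $n\ge1$, apply Lemma 3.1 to every cell of generation $n-1$, with $\xi=\pi^n$ and $\eta=2^{-n}$. Leave the functions unchanged outside these cells. This defines $F_n$, $\psi_n$ and the cells of generation $n$. Let $\Sigma_n$ be the complement in $\Gamma$ of the union of these cells. The sets $\Sigma_n$ are closed and increase with $n$.

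By Lemma 3.1(i), the functions $F_n,\psi_n$ are continuous on $\Gamma$ and converge uniformly to functions $F,\psi$ satisfying

$$|F-F_n|+|\psi-\psi_n|\le\operatorname{dist}(\cdot,\Sigma_n)^2. \tag{3.6}$$

Define $U(x,y):=F(x)+y\psi(x)$. Fix $y\in(0,2)$ and an interior point $x$ of $\Gamma$.

Suppose first that $x$ belongs to no $\Sigma_n$. Then, for every $n$, it lies in a cell of generation $n$, with level at least $n$ and some direction $e^n$. Put $d_n:=\operatorname{dist}(x,\Sigma_n)$. Integrating $\partial_{e^n}F_n\ge n$ and using (3.6), we get

$$\pm\Big(U\big(x\pm\tfrac12d_ne^n,y\big)-U(x,y)\Big)\ge\tfrac12nd_n-7d_n^2.$$

Since $U$ is bounded, $d_n\to0$. The inequality then shows that $U(\cdot,y)$ has neither a subgradient nor a supergradient at $x$.

Suppose next that $x\in\Sigma_n\setminus\Sigma_{n-1}$. By (3.6), $\psi(x)=\psi_n(x)$, and the functions $U(\cdot,y)$ and $F_n+y\psi_n$ have the same subgradients and supergradients at $x$. Let $(p,q)$ be a subgradient or a supergradient of $U$ at $(x,y)$. By Lemma 3.1,

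$$q=\psi(x)=q_1\pi+\dots+q_n\pi^n,\qquad q_1,\dots,q_n\in\mathbb Q,$$

with $q_n>0$ for a supergradient and $q_n<0$ for a subgradient. Since $\pi$ is transcendental, no number $q$ occurs in both roles.

Finally, fix $R$. By Lemma 3.1(ii), only finitely many cells of all generations have level at most $2R$. By Lemma 3.1(iii), only finitely many numbers $q$ occur with $|p|\le R$. Hence $q$ is eventually constant along every convergent sequence of subgradients or of supergradients of $U$. It follows that $A\cap B=\emptyset$.

For $d>3$, regard $U$ as a function independent of the additional variables. □

## 4. A necessary optimality condition without residual

For a continuous function $f$, let $\partial f(x)$ denote the limiting subdifferential, that is, the set of limits of $p_j\in\partial^Ff(x_j)$ with $x_j\to x$. To a continuous $f:\mathbb R^d\to\mathbb R$ we associate the following problem on $\mathbb R^d\times\mathbb R$:

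$$(\mathfrak P_f)\qquad\min\ f_0(x,\alpha):=f(x)-\alpha\quad\text{s.t.}\quad f_1(x,\alpha):=\alpha-f(x)\le0.$$

Its solutions are the points of the graph of $f$.

**Theorem 4.1.** *The following assertions are equivalent.*

*(a) $d\le2$.*

*(b) For every continuous $f:\mathbb R^d\to\mathbb R$, every $\bar x$ and every $\epsilon>0$, there exist $x_1,x_2$ within $\epsilon$ of $\bar x$ such that*

$$0\in\partial f(x_1)+\partial(-f)(x_2).$$

*(c) For every such $f$, every solution $\bar z$ of $(\mathfrak P_f)$ and every $\epsilon>0$, there exist $z_0,z_1$ within $\epsilon$ of $\bar z$ and $\mu_0,\mu_1\ge0$ such that*

$$\mu_0+\mu_1=1,\qquad0\in\partial(\mu_0f_0)(z_0)+\partial(\mu_1f_1)(z_1).$$

*Proof.* The last coordinate of the inclusion in (c) forces $\mu_0=\mu_1=\frac12$. By continuity of $f$, (b) and (c) are therefore equivalent.

If $d\le2$, apply Theorem 1.1(i) to the open ball with centre $\bar x$ and radius $\epsilon/2$. Passing to convergent subsequences of the base points gives (b).

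If $d\ge3$, extend the function of Theorem 1.1(ii) continuously to $\mathbb R^d$. Then (b) fails at every interior point of the cube, for small $\epsilon$. □

**Remark 4.2.** The positive part of Theorem 4.1 concerns the pair $(f,-f)$ and does not extend to arbitrary sums. In the plane, take

$$f_\pm(s,t):=\pm t^{1/3}+(1-s)t^2.$$

The sum $f_++f_-$ has a local minimum at the origin. Both limiting subdifferentials are empty when $t=0$. When $t\ne0$, both gradients have first coordinate $-t^2<0$. Hence $0\notin\partial f_+(z)+\partial f_-(z')$ for all $z,z'$.

## 5. The right-hand side of a Hamilton–Jacobi equation

A continuous function $u$ is a *viscosity subsolution* of $H(Du)=g$ if $H(p)\le g(x)$ for every $x$ and every supergradient $p$ of $u$ at $x$. It is a *supersolution* if the reverse inequality holds for subgradients, and a *solution* if it is both.

**Theorem 5.1.** *(i) Let $d\le2$, let $\Omega\subset\mathbb R^d$ be open, and let $H\in C(\mathbb R^d)$ and $u,g_1,g_2\in C(\Omega)$. If $u$ is a viscosity subsolution of $H(Du)=g_1$ and a viscosity supersolution of $H(Du)=g_2$, then $g_2\le g_1$. In particular, if $u$ solves both equations, then $g_1=g_2$.*

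*(ii) Let $d\ge3$ and let $\Omega\subset\mathbb R^d$ be bounded and open. There exist $u\in C(\operatorname{cl}\Omega)$ and $H\in C^\infty(\mathbb R^d;[1,2])$ such that $u$ is a viscosity solution of $H(Du)=c$ in $\Omega$ for every $c\in[1,2]$.*

*Proof.* (i) Otherwise there are an open ball and constants with $g_1\le c_1<c_2\le g_2$ on that ball. For the restriction of $u$ to the ball, continuity of $H$ gives $A\subset\{H\le c_1\}$ and $B\subset\{H\ge c_2\}$. This contradicts Theorem 1.1(i).

(ii) Translate and dilate the example of Theorem 1.1(ii) so that the interior of its cube contains $\operatorname{cl}\Omega$, and call it $u$. As in [10], choose a smooth $H:\mathbb R^d\to[1,2]$ equal to $1$ on $A$ and to $2$ on $B$. This is possible because $A$ and $B$ are disjoint closed sets. □
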